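# The optimal evaluation cost of hybrid estimation for noisily observed ergodic diffusion processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many evaluations of the coefficients are needed to estimate the parameters of a $d$-dimensional ergodic diffusion process from $n$ noisy observations with step $h_n$. Put $k_n=nh_n^{1/2}$ and $T_n=nh_n$. The hybrid estimators of Kaino, Nakakita and Uchida attain the rate $k_n^{-1/2}$ for the diffusion parameter and $T_n^{-1/2}$ for the drift parameter, using at least order $k_n$ evaluations. We assume that $nh_n^{3/2}\to0$ and that $T_n$ grows polynomially. The models are non-degenerate, ergodic and identifiable, with uniform constants and $s\ge2$ derivatives in the state. In the minimax sense, the numbers of evaluations necessary and sufficient for the two rates have the orders
$$\min\{k_n^{d/(d+2s)},\,(k_nT_n^s)^{1/(s+1)}\}\qquad\text{and}\qquad T_n^{d/(d+2s)}.$$
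For every smaller polynomial budget we find the minimax rate up to a factor $n^{o(1)}$. The lower bounds cover all randomised procedures that read the whole data set and choose their evaluations adaptively.

## 1. Introduction

Let $X$ be a $d$-dimensional ergodic diffusion process solving
$$dX_t=b(X_t,\beta)\,dt+a(X_t,\alpha)\,dw_t,\qquad X_0=x_0 .$$
Here $w$ is a $d$-dimensional Wiener process independent of $x_0$. The parameter $\theta=(\alpha,\beta)$ lies in $\Theta=\Theta_1\times\Theta_2$, each $\Theta_i\subset\mathbf R^{m_i}$ being bounded, open and convex. Its true value $\theta^\star$ is to be estimated from
$$Y_{lh_n}=X_{lh_n}+\Lambda^{1/2}\varepsilon_{lh_n},\qquad l=0,\dots,n,$$
where the noise is i.i.d., its variance $\Lambda$ is unknown, $h_n\to0$ and $T_n=nh_n\to\infty$.

Favetto (2014) and Nakakita and Uchida (2019) estimate $\theta$ through quasi likelihoods built from local means. With blocks of $h_n^{-1/2}$ observations there are $k_n=nh_n^{1/2}$ local means, and the rates are $k_n^{-1/2}$ for $\alpha$ and $T_n^{-1/2}$ for $\beta$. The first is the long-term analogue of the rate of Gloter and Jacod (2001).

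Optimising a nonlinear quasi likelihood is expensive. Hybrid methods therefore combine a rough initial estimator with a few Newton steps; see Kamatani and Uchida (2015), Kutoyants (2017) and Kaino and Uchida (2018). Kaino, Nakakita and Uchida (2020), cited below as KNU, develop this approach for noisy data. Their initial estimators use reduced data, but each Newton step evaluates the coefficients at about $k_n$ states.

We ask how far this cost can be reduced by any method. Reading the data is free, and each evaluation of the coefficients and their derivatives at one point costs one unit. For $s=2$, the smoothness assumed in KNU, and under the conditions of Section 2, the minimax costs of the two rates have the orders
$$\min\{(nh_n^{1/2})^{d/(d+4)},\ nh_n^{5/6}\}\quad\text{for }\alpha,\qquad (nh_n)^{d/(d+4)}\quad\text{for }\beta .$$
The first is $k_n^{1/5}$ for $d=1$, and is $o(k_n^{2/3})$ in every dimension. With a budget of larger order, the first-order expansion of the full-data estimator is retained. With a budget of smaller order, no procedure retains the rate.

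The closest earlier work concerns the approximation of integrals and sums.

- Bakhvalov (1959) showed that $N$ evaluations integrate a $C^s$ function with optimal randomised error $N^{-1/2-s/d}$. See Blanchet et al. (2023) for recent extensions.
- Quiroz et al. (2019) subsample likelihoods using control variates attached to clusters of data.
- Jadbabaie et al. (2020) minimise strongly convex empirical risks by interpolating in the data. At accuracy $1/k$ their oracle bound is of order $k^{d/(2s)}$, up to logarithms.
- Höök and Lindström (2015) compute quasi likelihoods of diffusions on a grid.

We borrow interpolation with a randomly sampled remainder, and priors made of small bumps, from this literature. Its lower bounds do not answer our question. An estimator need not approximate any prescribed sum, and the data carry information about the coefficients which can guide the evaluations. Indeed, for small budgets our estimator is polynomially more accurate than Bakhvalov's quadrature rate. We know of no earlier lower bound on the evaluation cost of parameter estimation for diffusions.

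Section 2 specifies the models and the cost. Section 3 defines the estimators and states the upper and lower bounds. Section 4 gives an example, Section 5 contains concluding remarks, and Section 6 gives the proofs.

## 2. Notation and Assumption

We use the following notation and often omit the index $n$.

- $|\cdot|$ is the Euclidean or Frobenius norm, and $\|\cdot\|_q$ is the $L^q$-norm. We write $B^{\otimes2}=BB^T$, $A=a^{\otimes2}$ and $\nu(g)=\int g\,d\nu$.
- $\theta_1=\alpha$ and $\theta_2=\beta$. The $l$-th component of a vector $v$ is $v^{(l)}$.
- $p=h^{-1/2}$ and $k=n/p$ are taken to be integers. We put $\Delta=ph=1/p$, so that $T=k\Delta$. This is the choice $\tau=2$ in KNU, which gives their fastest rate.
- The local means are $\bar Y_j=p^{-1}\sum_{l=0}^{p-1}Y_{j\Delta+lh}$, and $\bar\varepsilon_j$ is defined likewise.
- $\mathcal F_j=\sigma(x_0;\ w_t,\ t\le j\Delta;\ \varepsilon_{lh},\ l<jp)$. Thus $\bar Y_{j-1}$ is $\mathcal F_j$-measurable.

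A *model* consists of $a,b,\theta^\star,\Lambda$ and the laws of $x_0$ and $\varepsilon_0$. Fix an integer $s\ge2$ and positive constants $K=(K_q)_{q\ge0}$. Let $\mathcal M$ be the class of models satisfying [A1]–[A4].

**[A1]**

1. $\det A(x,\alpha)\ge1/K_0$ for all $x$ and $\alpha$.
2. $a$ and $b$ are Lipschitz in $x$ with constant $K_0$.
3. $\sup_t\|X_t\|_q\le K_q$ for all $q\in\mathbf N$.
4. There is an invariant probability $\nu$ such that, for all $q\in\mathbf N$, $t\ge1$ and $g\in C^1$ with $|g|+|\partial_xg|\le(1+|x|)^q$,
$$\Big\|\frac1t\int_0^tg(X_u)\,du-\nu(g)\Big\|_q\le K_qt^{-1/2}.$$

**[A2]** For $j\le s$ and $l\le4$, the derivatives $\partial_x^j\partial_\alpha^la$ and $\partial_x^j\partial_\beta^lb$ are continuous on $\mathbf R^d\times\bar\Theta$ and bounded by $K_0(1+|x|)^{K_0}$.

**[A3]** The distance from $\theta^\star$ to $\partial\Theta$ is at least $1/K_0$. With $f_1=A$ and $f_2=b$,
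$$\nu\big(|f_i(\cdot,\theta_i)-f_i(\cdot,\theta_i^\star)|^2\big)\ge|\theta_i-\theta_i^\star|^2/K_0,\qquad\theta_i\in\bar\Theta_i,\quad i=1,2.$$

**[A4]** The $\varepsilon_{lh}$ are i.i.d., independent of $(x_0,w)$, and centred with variance $I_d$. Moreover $\|\varepsilon_0\|_q\le K_q$ for all $q\in\mathbf N$, and $|\Lambda|\le K_0$.

The sampling scheme satisfies the following condition.

**[A5]** $k\Delta^2=nh^{3/2}\to0$, and $T\ge n^{\gamma_0}$ for some $\gamma_0>0$.

**Remark 1.** For $s=2$ these are versions, with uniform constants, of the conditions of KNU. Condition [A1](4) replaces their Poisson equation condition, which gives such a bound for each $g$ separately. We do not need symmetry of the noise.

We write $U=\mathcal O(c_n)$ if $\|U\|_q\le C_qc_n$ for every $q$ and all large $n$. The constants are uniform over $\mathcal M$, the block index $j$ and any parameter values on which $U$ depends.

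An *evaluation* at $(x,\theta)\in\mathbf R^d\times\bar\Theta$ returns $a$, $b$ and all the derivatives in [A2] at that point. Let $\mathcal E_n(N)$ be the set of measurable, possibly randomised, estimators that use all of $Y_0,\dots,Y_{nh}$ and at most $N$ evaluations. Each evaluation point may depend on the data and on the earlier answers. The estimator knows $\Theta$, $s$, $K$ and the sampling scheme, but has no other access to $a$ and $b$.

The full-data rates and the critical budgets are
$$\delta_{1,n}=k^{-1/2},\qquad\delta_{2,n}=T^{-1/2},$$
$$N_{1,n}=\min\{k^{d/(d+2s)},(kT^s)^{1/(s+1)}\},\qquad N_{2,n}=T^{d/(d+2s)}.$$
Define meshes $r_i$ by $r_i^s=\delta_{i,n}N_{i,n}^{1/2}$. For large $n$ we have $T\le\Delta^{-1}$ and $k\le\Delta^{-2}$, and direct calculation gives
$$r_1=\min\{k^{-1/(d+2s)},\Delta^{1/(2s+2)}\},\qquad r_2=T^{-1/(d+2s)},\qquad\Delta^{2/5}\le r_1\le r_2, \tag{1}$$
$$\min\{r_i^{-d},\,T/r_i^2\}\le N_{i,n}\le k. \tag{2}$$

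## 3. Multi-step estimator and lower bound

### 3.1. Construction of the initial and multi-step estimators

Let the budget satisfy $N=N_n\ge n^\eta$ for some $\eta>0$. In Sections 3, 6.1 and 6.2, sums over $j$ run from $2$ to $k-2$. Define
$$R_{1,j}=\frac3{2\Delta}(\bar Y_{j+1}-\bar Y_j)^{\otimes2}-3\Lambda,\qquad R_{2,j}=\frac{\bar Y_{j+1}-\bar Y_j}\Delta .$$
Let $\hat\Lambda$ be the projection of $(2n)^{-1}\sum_{l<n}(Y_{(l+1)h}-Y_{lh})^{\otimes2}$ onto the positive semi-definite matrices of norm at most $K_0$. Replacing $\Lambda$ by $\hat\Lambda$ in $R_{i,j}$ gives $\hat R_{i,j}$.

Let $\vartheta=(\alpha,\beta,\Lambda')$ range over the product of $\bar\Theta$ and this set of matrices, with true value $\vartheta^\star$. Write $\tilde A=A+3\Lambda'$ and define the linear maps
$$W_1(x,\vartheta)B=\Big(\tfrac12\operatorname{tr}\big(\tilde A^{-1}(\partial_{\alpha^{(l)}}A)\tilde A^{-1}B\big)\Big)_{l\le m_1},\qquad W_2(x,\vartheta)=(\partial_\beta b)^TA^{-1}.$$
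Set
$$S_{i,n}=\frac1k\sum_jW_i(\bar Y_{j-1},\vartheta^\star)\big(R_{i,j}-f_i(\bar Y_{j-1},\theta_i^\star)\big),$$
$$\Gamma_i(\theta_i,\vartheta)=\nu\big(W_i(\cdot,\vartheta)\,\partial_{\theta_i}f_i(\cdot,\theta_i)\big),\qquad\Gamma_i^\star=\Gamma_i(\theta_i^\star,\vartheta^\star).$$
Apart from the negligible term $j=1$, $S_{1,n}$ and $S_{2,n}$ are the normalised quasi scores $k^{-1}\partial_\alpha\mathbb H_{1,n}$ and $T^{-1}\partial_\beta\mathbb H_{2,n}$ of KNU at the true value.

For $0<r\le1$, let $[y]_r$ be obtained by applying
$$t\mapsto\operatorname{sgn}(t)\tan\big(r\lfloor r^{-1}\arctan|t|\rfloor\big)$$
to each coordinate of $y$. This map takes at most $(1+\pi/r)^d$ values on $\mathbf R^d$, and at most $(2+D/r)^d$ values on a set of diameter $D$. By the mean value theorem,
$$|[y]_r|\le|y|,\qquad|y-[y]_r|\le Cr(1+|y|^2). \tag{3}$$

**Initial estimators.** Put $\eta_0=\frac12\min\{\gamma_0,\eta/(d+m_1+m_2)\}$ and $r_0=n^{-\eta_0}$. Let $\tilde\theta_i$ minimise
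$$\sum_j\big|\hat R_{i,j}-f_i([\bar Y_{j-2}]_{r_0},\theta_i)\big|^2$$
over an $r_0$-net of $\bar\Theta_i$ with $O(r_0^{-m_i})$ points. This takes $O(r_0^{-d-m_i})=o(N)$ evaluations. Write $\tilde\vartheta=(\tilde\theta_1,\tilde\theta_2,\hat\Lambda)$.

**Groups.** Fix $i\in\{1,2\}$ and put $z_j=[\bar Y_{j-2}]_{r_i}$ and $\kappa=\lceil k/N_{i,n}\rceil$. For each value $z$, list the indices with $z_j=z$ in increasing order. Cut each list into consecutive *groups* of size $\kappa$, the last possibly shorter. Let $Q$ be the total number of groups.

For a function $g$, let $P_zg$ be the polynomial of degree at most $s-1$ in each coordinate that interpolates $g$ on $z+r_i\{0,\dots,s-1\}^d$. Define
$$\hat f_j(\theta_i)=\big(P_{z_j}f_i(\cdot,\theta_i)\big)(\bar Y_{j-1}),\qquad\rho_j(\theta_i)=f_i(\bar Y_{j-1},\theta_i)-\hat f_j(\theta_i).$$

**Multi-step estimators.** Put $J=\lceil(d+2s)/\eta_0\rceil$ and $M=\lfloor N/(4+4J(s^d+1))\rfloor$. Given the data, draw $M$ independent pairs $(G_l,j_l)$, where $G_l$ is a uniformly chosen group and $j_l$ is uniform in $G_l$. Set
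$$\Psi_i(\theta_i,\vartheta)=\frac Q{kM}\sum_{l=1}^MW_i(z_{j_l},\vartheta)\Big\{\sum_{j\in G_l}\big(\hat R_{i,j}-\hat f_j(\theta_i)\big)-|G_l|\,\rho_{j_l}(\theta_i)\Big\}.$$
Starting from $\tilde\theta_i$, apply $J$ times the map
$$\theta_i\mapsto\Pi_i\big[\theta_i-\{\partial_{\theta_i}\Psi_i(\theta_i,\tilde\vartheta)\}^{-1}\Psi_i(\theta_i,\tilde\vartheta)\big].$$
Here $\Pi_i$ is the projection onto $\bar\Theta_i$, the derivative acts on the first argument only, and no move is made if the matrix is singular. Call the result $\hat\theta_{i,n}$.

For each $i$, the weights need $M$ evaluations and each step needs $(s^d+1)M$. Hence the pair $(\hat\theta_{1,n},\hat\theta_{2,n})$ belongs to $\mathcal E_n(N)$ for large $n$.

### 3.2. Moment bounds for the estimators

**Lemma 1.** *Assume [A5] and $N\ge n^\eta$. Then $\tilde\vartheta-\vartheta^\star=\mathcal O(r_0^{1/2})$.*

**Lemma 2.** *Assume [A5] and $N\ge n^\eta$, and let $i\in\{1,2\}$.*

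1. *We have $S_{i,n}=\mathcal O(\delta_{i,n})$ and*
$$\Psi_i(\theta_i^\star,\tilde\vartheta)-S_{i,n}=\mathcal O\big(\delta_{i,n}\{(N_{i,n}/N)^{1/2}+o(1)\}\big).$$
2. *We have*
$$\sup_{\theta_i,\vartheta}\big|\partial_{\theta_i}\Psi_i(\theta_i,\vartheta)+\Gamma_i(\theta_i,\vartheta)\big|=\mathcal O(N^{-1/2}+r_i+T^{-1/2}).$$

**Theorem 1.** *Assume [A5] and $N\ge n^\eta$ for some $\eta>0$. For every $K$, every $q\ge1$, $i=1,2$ and all large $n$,*
$$\sup_{\mathcal M}\|\hat\theta_{i,n}-\theta_i^\star\|_q\le C_q\,\delta_{i,n}\Big(1+\frac{N_{i,n}}N\Big)^{1/2}.$$
*If $N/N_{i,n}\to\infty$, then also*
$$\sup_{\mathcal M}\ \delta_{i,n}^{-1}\big\|\hat\theta_{i,n}-\theta_i^\star-(\Gamma_i^\star)^{-1}S_{i,n}\big\|_q\to0 .$$

**Remark 2.** The term $(\Gamma_i^\star)^{-1}S_{i,n}$ is the leading term of the full-data estimators of Nakakita and Uchida (2019) and of KNU. Their asymptotic normality rests on the central limit theorem for these quasi scores. Whenever that theorem applies and $N/N_{i,n}\to\infty$, the estimator $\hat\theta_{i,n}$ has the same normal limit, with convergence of all moments.

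### 3.3. Lower bounds for all estimators

**Theorem 2.** *Assume [A5]. Suppose that each $K_q$ is at least a constant depending only on $q,d,s$ and $\Theta$. For $i=1,2$ and every $\epsilon\in(0,1/2)$ there are $c>0$ and $n_0$ such that, for all $n\ge n_0$ and all $N\ge1$,*
$$\inf_{\check\theta_i\in\mathcal E_n(N)}\ \sup_{\mathcal M}\ P\Big(|\check\theta_i-\theta_i^\star|\ge c\,\delta_{i,n}\Big(1+\frac{N_{i,n}}N\Big)^{1/2-\epsilon}\Big)\ge\frac13 .$$
*This holds even if $x_0=0$ and the noise is known to be Gaussian with $\Lambda=I_d$.*

The two theorems give the following statement at once.

**Corollary 1.** *Under the assumptions of Theorem 2, let $q\ge1$ and $i\in\{1,2\}$.*

1. *The minimax $L^q$-risk of $\mathcal E_n(N_n)$ for $\theta_i$ over $\mathcal M$ is $O(\delta_{i,n})$ if and only if $\liminf N_n/N_{i,n}>0$.*
2. *If $N_n\ge n^\eta$ for some $\eta>0$, this risk equals $\delta_{i,n}(1+N_{i,n}/N_n)^{1/2}\,n^{o(1)}$.*

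**Remark 3.** The form of $N_{1,n}$ can be understood as follows. A bounded number of evaluations describes $A$ on a ball of radius $r$ up to an error $r^s$. A ball visited by the process contains about $kr^d+r^2/\Delta$ local means. The first term comes from repeated visits and the second from a single visit. The statistical error in the ball balances $r^s$ at $r\asymp r_1$, and about $N_{1,n}$ such balls cover the path. The dimension-free branch reflects the two-dimensional nature of Brownian paths (Ciesielski and Taylor, 1962).

## 4. Example

Take $s=2$. The table gives the exponents of $n$ in $k_n$ and in the critical budgets. The step $h_n\asymp n^{-0.7}$ is the one used in the examples of KNU.

| step | quantity | $d=1$ | $d=2$ | $d=3$ | $d=5$ | $d=8$ | $d=20$ |
|---|---|---|---|---|---|---|---|
| $n^{-0.7}$ | $k_n$ | 0.650 | 0.650 | 0.650 | 0.650 | 0.650 | 0.650 |
| | $N_{1,n}$ | 0.130 | 0.217 | 0.279 | 0.361 | 0.417 | 0.417 |
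| | $N_{2,n}$ | 0.060 | 0.100 | 0.129 | 0.167 | 0.200 | 0.250 |
| $n^{-0.9}$ | $k_n$ | 0.550 | 0.550 | 0.550 | 0.550 | 0.550 | 0.550 |
| | $N_{1,n}$ | 0.110 | 0.183 | 0.236 | 0.250 | 0.250 | 0.250 |
| | $N_{2,n}$ | 0.020 | 0.033 | 0.043 | 0.056 | 0.067 | 0.083 |

For a budget below the threshold, take $d=3$, $h_n\asymp n^{-0.7}$ and $N\asymp n^{0.1}$. The rate proved in KNU for an initial estimator of $\alpha$ from $N$ local means is at best $N^{-1/2}$, here $n^{-0.05}$. Bakhvalov's quadrature rate is about $n^{-0.117}$. By Corollary 1 the minimax rate is about $n^{-0.236}$.

These figures are computed from the theorems and ignore constants.

## 5. Concluding remarks

Over the class $\mathcal M$ and under [A5], the evaluation cost of hybrid estimation can be lowered from order $k_n$ to order $N_{i,n}$ without changing the rate, and no further. The cost counts evaluations only, and the data must still be read. However, once the sums of $\hat R_{i,j}$ and of the $s^d$ monomials in $\bar Y_{j-1}$ are stored for each group, a Newton step also takes only $O(N)$ arithmetic operations.

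The lower bound is a minimax statement, so a particular model with algebraic structure may be cheaper. Below the threshold, the two bounds differ by an arbitrarily small power of $N_{i,n}/N$. We have not determined whether a logarithmic correction occurs there.

## 6. Proof

We fix $i$ and write $f,W,R_j,r,\delta,N_*$ for $f_i,W_i,R_{i,j},r_i,\delta_{i,n},N_{i,n}$. An omitted parameter takes its true value. Throughout, $n$ is large.

### 6.1. Lemmas on local means and groups

Put $e_j=R_j-f(\bar Y_{j-1})$ and $v=\delta\sqrt k$. Thus $v=1$ for $i=1$, and $v=\Delta^{-1/2}$ for $i=2$. By [A5],
$$\Delta+n^{-1/2}+h=o(\delta).$$

**Lemma 3.** *The variable $e_j$ is $\mathcal F_{j+2}$-measurable, and*
$$e_j=\mathcal O(v),\qquad E[e_j|\mathcal F_j]=\mathcal O(\Delta^{1/2}),\qquad E[e_j|\mathcal F_{j-1}]=\mathcal O(\Delta).$$
*Moreover $\bar Y_j-X_{j\Delta}=\mathcal O(\Delta^{1/2})$ and $\hat\Lambda-\Lambda=\mathcal O(n^{-1/2}+h)$.*

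*Proof.* The oscillation of $X$ on an interval of length $t\le2$ is $\mathcal O(t^{1/2})$, and $\bar\varepsilon_j=\mathcal O(\Delta^{1/2})$. This bounds $\bar Y_j-X_{j\Delta}$.

Let $\psi(t)=p^{-1}\sum_{l=0}^{p-1}1_{(lh,lh+\Delta]}(t-j\Delta)$. Then $\int\psi=\Delta$ and $\int\psi^2=\Delta(\frac23+\frac1{3p^2})$. We have
$$\bar Y_{j+1}-\bar Y_j=U+B+\Lambda^{1/2}(\bar\varepsilon_{j+1}-\bar\varepsilon_j),$$
where
$$U=\int\psi(t)a(X_t)\,dw_t=\mathcal O(\Delta^{1/2}),\qquad B=\int\psi(t)b(X_t)\,dt=\Delta b(X_{j\Delta})+\mathcal O(\Delta^{3/2}).$$
The noise term is centred, has variance $2\Delta\Lambda$, and is independent of $\mathcal F_j\vee\sigma(w)$.

For $g=A$ or $g=b$ and $0\le t-j\Delta\le2\Delta$, Itô's formula gives $E[g(X_t)|\mathcal F_j]=g(X_{j\Delta})+\mathcal O(\Delta)$. Hence, up to $\mathcal O(\Delta^2)$, the conditional means of $B$, $U^{\otimes2}$, $UB^T$ and $B^{\otimes2}$ are $\Delta b(X_{j\Delta})$, $\frac23\Delta A(X_{j\Delta})$, $0$ and $0$. Therefore
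$$E[e_j|\mathcal F_j]=f(X_{j\Delta})-f(\bar Y_{j-1})+\mathcal O(\Delta).$$
Both $X_{j\Delta}$ and $\bar Y_{j-1}$ differ from $X_{(j-1)\Delta}$ by terms of size $\mathcal O(\Delta^{1/2})$ whose $\mathcal F_{j-1}$-conditional means are $\mathcal O(\Delta)$. A second-order Taylor expansion of $f$ gives the claims on $e_j$.

Finally, expand the square in the definition of $\hat\Lambda$. The noise part is an average of 1-dependent variables with mean $\Lambda$, so it equals $\Lambda+\mathcal O(n^{-1/2})$. The diffusion part is $\mathcal O(h)$. Conditioning on $X$ shows that the cross term is $\mathcal O((h/n)^{1/2})$. The projection does not increase the error. ∎

We shall use three standard consequences.

First, suppose that $u_j$ is $\mathcal F_{j+2}$-measurable, $u_j=\mathcal O(c)$ and $E[u_j|\mathcal F_{j-1}]=\mathcal O(c')$. Splitting the indices modulo 3 and applying Burkholder's inequality gives
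$$k^{-1}\textstyle\sum_ju_j=\mathcal O(ck^{-1/2}+c'). \tag{4}$$

Second, let $g$ and $\partial_xg$ satisfy a fixed polynomial bound, and let $\Delta^{1/2}\le r'\le1$. By (3), Lemma 3 and [A1](4),
$$\bar Y_{j-1}-[\bar Y_{j-2}]_{r'}=\mathcal O(r'),\qquad k^{-1}\textstyle\sum_jg([\bar Y_{j-2}]_{r'})=\nu(g)+\mathcal O(r'+T^{-1/2}). \tag{5}$$

Third, if a random field on one of our parameter sets and its first derivatives are $\mathcal O(c)$, then its supremum is $\mathcal O(c)$. This is Sobolev's inequality, used as in Yoshida (2011).

**Lemma 4.** *We have $Q=\mathcal O(N_*)$, and $\partial_{\theta_i}^l\rho_j(\theta_i)=\mathcal O(r^s)$ for $l\le2$.*

*Proof.* Let $Q_0$ be the number of distinct $z_j$. Then $Q\le Q_0+k/\kappa\le Q_0+N_*$, and $Q_0\le Cr^{-d}$.

Divide the indices into at most $2T/r^2$ consecutive runs of length at most $L=\lceil r^2/\Delta\rceil$. In one run the oscillation of $X$ is $\mathcal O(r)$, and
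$$\max|\bar\varepsilon_j|\le\big(\textstyle\sum|\bar\varepsilon_j|^2\big)^{1/2}=\mathcal O((L\Delta)^{1/2})=\mathcal O(r).$$
The local means of the run therefore have diameter $D=\mathcal O(r)$, and they produce at most $(2+D/r)^d=\mathcal O(1)$ values. So $Q_0=\mathcal O(T/r^2)$ as well. Now (2) proves the first claim.

The operator $P_z$ reproduces the Taylor polynomial of degree $s-1$ at $z$. Its Lagrange basis functions are bounded at $y$ by $C(1+|y-z|/r)^{ds}$. Hence, for $g=\partial_{\theta_i}^lf(\cdot,\theta_i)$,
$$|g-P_zg|(y)\le Cr^s(1+|y-z|/r)^{ds}(1+|y|+|z|)^C.$$
Take $y=\bar Y_{j-1}$ and $z=z_j$, and use (5). ∎

**Lemma 5.** *Let $F_{G,j}$, $j\in G$, be functions of the data such that, for all $q\ge2$,*
$$E\sum_G\frac1{|G|}\sum_{j\in G}|F_{G,j}|^q\le C_qN_*(\kappa c)^q. \tag{6}$$
*Then*
$$\frac Q{kM}\sum_{l=1}^MF_{G_l,j_l}-\frac1k\sum_G\frac1{|G|}\sum_{j\in G}F_{G,j}=\mathcal O(cM^{-1/2}).$$
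*Condition (6) holds in the following two cases.*

1. *$F_{G,j}=\sum_{j'\in G}u_{j'}$ or $F_{G,j}=|G|u_j$, where $u_j=\mathcal O(c)$.*
2. *$F_{G,j}=\sum_{j'\in G}u_{j'}$ and $c=r^s$, where $u_j=\mathcal O(v)$ is $\mathcal F_{j+2}$-measurable and $E[u_j|\mathcal F_{j-1}]=\mathcal O(\Delta)$.*

*Proof.* Given the data, the difference is a centred average of i.i.d. variables. By the Marcinkiewicz–Zygmund inequality, its $L^q$-norm is at most $C_qM^{-1/2}k^{-1}\|QF_{G_1,j_1}\|_q$. The Cauchy–Schwarz inequality, Lemma 4 and (6) give
$$E|QF_{G_1,j_1}|^q\le(EQ^{2q-1})^{1/2}\big(E[Q|F_{G_1,j_1}|^{2q}]\big)^{1/2}\le C_q(N_*\kappa c)^q.$$
Since $k\le N_*\kappa\le2k$, the conclusion follows.

In case 1, the left side of (6) is at most $\kappa^{q-1}\sum_jE|u_j|^q\le C_qN_*(\kappa c)^q$.

In case 2, the conditional means are covered by case 1, because $\Delta\le\delta\le r^s$. Put $u_j'=u_j-E[u_j|\mathcal F_{j-1}]$. Label each group by its value $z$ and its position in the list for $z$. The label attached to $j$ is determined by $z_2,\dots,z_j$, so it is $\mathcal F_{j-1}$-measurable. This is the reason for grouping by $\bar Y_{j-2}$.

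For each fixed label and each residue of $j$ modulo 3, the sum of the corresponding $u_j'$ is therefore a martingale. Burkholder's inequality, summed over the labels, yields
$$E\sum_G\Big|\sum_{j\in G}u'_j\Big|^q\le C_qE\sum_G\Big(\sum_{j\in G}|u_j'|^2\Big)^{q/2}\le C_q\kappa^{q/2-1}kv^q\le C_qN_*(v\sqrt\kappa)^q.$$
Finally $v/\sqrt\kappa\le\delta N_*^{1/2}=r^s$. ∎

### 6.2. Derivation of the upper bound

*Proof of Lemma 1.* Put $y_j=[\bar Y_{j-2}]_{r_0}$ and $g=f(\cdot,\theta_i)-f(\cdot,\theta_i^\star)$. The contrast minus its value at $\theta_i^\star$, divided by $k$, is
$$\frac1k\sum_j|g(y_j)|^2-\frac2k\sum_j\big\langle g(y_j),\hat R_j-f(y_j)\big\rangle .$$
We have $r_0\ge T^{-1/2}\ge\Delta^{1/2}$ and $\hat R_j-f(y_j)=e_j+\mathcal O(r_0)$. By Lemma 3, (4) and (5), the display equals $\nu(|g|^2)+\mathcal O(r_0)$. The same argument applies to its derivative in $\theta_i$, so the supremum of the error is also $\mathcal O(r_0)$.

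Compare $\tilde\theta_i$ with a point of the net within $r_0$ of $\theta_i^\star$. Then [A3] gives $|\tilde\theta_i-\theta_i^\star|^2=\mathcal O(r_0)$. Lemma 3 handles $\hat\Lambda$. ∎

*Proof of Lemma 2.* By [A1](1) and [A2], the derivatives of $W$ used below have polynomial growth. Given the data, the mean of $\Psi(\theta_i,\vartheta)$ is
$$\frac1k\sum_jW(z_j,\vartheta)\big(\hat R_j-f(\bar Y_{j-1},\theta_i)\big). \tag{7}$$

(1) At $\theta_i^\star$ we have $\hat R_j-\hat f_j=e_j+\rho_j+(\hat R_j-R_j)$, and $z_j$ is constant on each group. Apply case 2 of Lemma 5 to $W(z_j,\vartheta)e_j$. Apply case 1, with $c=r^s$, to the remaining terms. Do the same with $\partial_\vartheta W$ in place of $W$.

It follows that the supremum over $\vartheta$ of the difference between $\Psi(\theta_i^\star,\vartheta)$ and (7) is
$$\mathcal O(r^sM^{-1/2})=\mathcal O\big(\delta(N_*/N)^{1/2}\big).$$

At $\theta_i^\star$, expression (7) differs from $\bar\Psi(\vartheta)=k^{-1}\sum_jW(z_j,\vartheta)e_j$ by $\mathcal O(n^{-1/2}+h)$, uniformly in $\vartheta$. By (4), $\bar\Psi$ and its first two derivatives are $\mathcal O(\delta)$. Hence $\sup|\partial_\vartheta\bar\Psi|=\mathcal O(\delta)$, and Lemma 1 gives
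$$\bar\Psi(\tilde\vartheta)-\bar\Psi(\vartheta^\star)=\mathcal O(\delta r_0^{1/2}).$$

Next, $S_{i,n}-\bar\Psi(\vartheta^\star)=k^{-1}\sum_ju_j$, where $u_j=(W(\bar Y_{j-1})-W(z_j))e_j=\mathcal O(rv)$. Split the weight into two parts:

- $W(\bar Y_{j-1})-W(\bar Y_{j-2})$, which is $\mathcal F_j$-measurable and $\mathcal O(\Delta^{1/2})$;
- $W(\bar Y_{j-2})-W(z_j)$, which is $\mathcal F_{j-1}$-measurable and $\mathcal O(1)$.

Lemma 3 then shows that $E[u_j|\mathcal F_{j-1}]=\mathcal O(\Delta)$. By (4), $S_{i,n}-\bar\Psi(\vartheta^\star)=\mathcal O(r\delta+\Delta)$. Together with $\bar\Psi(\vartheta^\star)=\mathcal O(\delta)$, this proves (1).

(2) Apply case 1 of Lemma 5, with $c=1$, to $\partial_{\theta_i}\Psi$ and to its first derivatives in $(\theta_i,\vartheta)$. Apply (5) to the corresponding derivatives of (7). Sobolev's inequality completes the proof. ∎

*Proof of Theorem 1.* For a unit vector $u$, [A3] gives $\nu(|(\partial_{\theta_i}f)u|^2)\ge1/K_0$. The moments of $\nu$ are bounded by [A1]. By the Cauchy–Schwarz inequality,
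$$u^T\Gamma_i^\star u\ge c\,\nu\big((1+|x|)^{-C}|(\partial_{\theta_i}f)u|^2\big)\ge c'>0 .$$
Thus $(\Gamma_i^\star)^{-1}$ is bounded over $\mathcal M$. The function $\Gamma_i(\theta_i,\vartheta)$ is Lipschitz, uniformly over $\mathcal M$.

Put $\mu=r_0^{1/(d+2s)}$, so that $\mu^J\le1/n$, and put $\Psi_*=\Psi(\theta_i^\star,\tilde\vartheta)$. Each of $r_0^{1/2}$, $r$, $N^{-1/2}$ and $T^{-1/2}$ is at most $\mu^2$. Hence $\tilde\vartheta-\vartheta^\star$, $\Psi_*$ and the supremum in Lemma 2(2) are all $\mathcal O(\mu^2)$. Let $\Omega_n$ be the event that these three quantities have norm at most $\mu^{3/2}$. Markov's inequality gives $P(\Omega_n^c)\le C_Ln^{-L}$ for every $L$.

On $\Omega_n$ we have $|\partial_{\theta_i}\Psi(\theta_i,\tilde\vartheta)+\Gamma_i^\star|\le C\mu$ throughout the ball $|\theta_i-\theta_i^\star|\le\mu$. The unprojected Newton image $\theta_i'$ of a point in this ball therefore satisfies
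$$|\theta_i'-\theta_i^\star-(\Gamma_i^\star)^{-1}\Psi_*|\le C\mu\big(|\theta_i-\theta_i^\star|+|\Psi_*|\big).$$
In particular $\theta_i'$ stays in the ball, and the projection is inactive. After $J$ steps,
$$|\hat\theta_{i,n}-\theta_i^\star-(\Gamma_i^\star)^{-1}\Psi_*|\le C/n+C\mu|\Psi_*|\qquad\text{on }\Omega_n.$$
The contribution of $\Omega_n^c$ is negligible in every $L^q$, because $\hat\theta_{i,n}$ is bounded and $\Psi_*=\mathcal O(1)$. Both assertions now follow from Lemma 2(1). ∎

### 6.3. Lemmas for the lower bound

The first lemma controls adaptively chosen evaluations. It is related to the sequential information inequality of Wolfowitz (1947), but here the coordinates being read are dependent given the data.

**Lemma 6.** *Let $I$ be finite, and let $\zeta_\iota$, $\iota\in I$, be i.i.d. with density proportional to $\cos^4$ on $[-\pi/2,\pi/2]$. Given $\zeta$, let $Z$ have a density $L(\zeta,z)>0$ which is $C^2$ in $\zeta$ on the closed cube. Put*
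$$V_\iota=\partial_\iota\log L,\qquad B_\iota=V_\iota^2+\sum_{\iota'}|\partial_\iota\partial_{\iota'}\log L|,$$
*and suppose that $\sum_\iota EB_\iota^q\le B$ for some $q>1$. Let a test $\psi\in\{0,1\}$ observe $Z$ and then read, adaptively, at most $N$ coordinates of $\xi=(\zeta_\iota-u)_{\iota\in I}$. Then, for $u\ge0$,*
$$|E_u\psi-E_0\psi|\le u\,\big(6N+N^{1-1/q}B^{1/q}\big)^{1/2}.$$

*Proof.* By conditioning on its randomisation, we may take the test to be deterministic. Let $\varpi(\zeta,z)$ be the joint density, extended by zero outside the cube. It is $C^2$ and compactly supported in $\zeta$. Put
$$U_\iota=\partial_\iota\log\varpi=g(\zeta_\iota)+V_\iota,\qquad g=-4\tan .$$
Then $g'=-4-g^2/4$ and $Eg(\zeta_\iota)^2<\infty$, so all the expectations below exist.

Let $\mathcal S$ be the set of coordinates read. A coordinate cannot affect the run before it is read. Hence none of the following depends on $\xi_\iota$:
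$$1\{\iota\in\mathcal S\},\qquad\psi\,1\{\iota\notin\mathcal S\},\qquad1\{\iota'\text{ is read, and }\iota\text{ is read later}\}.$$
Integrating first in the coordinate on which the indicator does not depend, we obtain
$$E_u[\psi1_{\{\iota\notin\mathcal S\}}U_\iota]=0,\qquad E_u\Big[1_{\{\iota,\iota'\in\mathcal S\}}\frac{\partial_\iota\partial_{\iota'}\varpi}\varpi\Big]=0,\qquad E_u\Big[1_{\{\iota\in\mathcal S\}}\frac{\partial_\iota(g(\zeta_\iota)\varpi)}\varpi\Big]=0. \tag{8}$$
For the middle identity with $\iota\ne\iota'$, split according to which coordinate is read later.

Under $E_u$ the density of $(\xi,Z)$ is $\varpi((\xi_\iota+u)_\iota,z)$. By the first identity,
$$E_u\psi-E_0\psi=\int_0^uE_t\Big[\psi\sum_{\iota\in\mathcal S}U_\iota\Big]dt.$$
By the second,
$$E_t\Big(\sum_{\iota\in\mathcal S}U_\iota\Big)^2=-E_t\sum_{\iota\in\mathcal S}g'(\zeta_\iota)-E_t\sum_{\iota,\iota'\in\mathcal S}\partial_\iota\partial_{\iota'}\log L. \tag{9}$$
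Write $\langle F\rangle=E_t[1_{\{\iota\in\mathcal S\}}F]$. The third identity reads $\langle g'+g^2+gV_\iota\rangle=0$. Thus
$$\tfrac34\langle g^2\rangle=4\langle1\rangle-\langle gV_\iota\rangle\le4\langle1\rangle+\tfrac14\langle g^2\rangle+\langle V_\iota^2\rangle,$$
and so $\langle-g'\rangle\le6\langle1\rangle+\frac12\langle V_\iota^2\rangle$. Consequently (9) is at most $6N+E_t\sum_{\iota\in\mathcal S}B_\iota$.

By Hölder's inequality the last expectation is at most $N^{1-1/q}B^{1/q}$. The Cauchy–Schwarz inequality finishes the proof. ∎

The hard models have the form
$$dX_t=(-X_t+\tilde b(X_t))\,dt+\sigma(X_t)\,dw_t,\qquad\tfrac12\le\sigma\le\tfrac32, \tag{10}$$
where $\sigma$ is scalar, and $\sigma-1$ and $\tilde b$ are smooth with support in a fixed ball. The noise is standard Gaussian and $\Lambda=I_d$.

**Lemma 7.** *Suppose that the $C^2$-norms of $\sigma$ and $\tilde b$ are bounded by a fixed constant. Then the following hold with uniform constants.*

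1. *The transition density at time $t$ is at most $C(t\wedge1)^{-d/2}$.*
2. *Conditions [A1](3) and [A1](4) hold for $x_0=0$, and the density of $\nu$ is bounded below on every fixed ball.*

*Proof.* For $t\le1$, the process $e^tX_t$ solves a uniformly elliptic equation with bounded Lipschitz coefficients. By Aronson (1968), its transition density lies between
$$C^{-1}t^{-d/2}e^{-C|x-y|^2/t}\qquad\text{and}\qquad Ct^{-d/2}e^{-|x-y|^2/(Ct)}.$$
With the Chapman–Kolmogorov equation this proves (1). It also bounds the time-one density of $X$ from below on compact sets.

For $V=(1+|x|^2)^m$ with $m\ge1$, the generator satisfies $\mathcal LV\le-V+C_m$. This gives [A1](3). Harris' theorem (Hairer and Mattingly, 2011) turns this drift condition and the lower bound on the density into
$$|E_xg(X_t)-\nu(g)|\le Ce^{-ct}V(x)\qquad\text{for }|g|\le V,$$
with constants depending only on those two bounds.

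Hence $F(x)=\int_0^\infty(E_xg(X_t)-\nu(g))\,dt$ satisfies $|F|\le CV$. The process $F(X_t)+\int_0^t(g(X_u)-\nu(g))\,du$ is a martingale whose increments over intervals of length at most one are bounded in every $L^q$. Burkholder's inequality gives [A1](4). The lower bound on the density of $\nu$ follows from invariance. ∎

The next lemma treats one block of noisy observations. It uses the representation of scores by integration by parts, as in Gobet (2001).

**Lemma 8.** *In (10), fix $\tilde b$ and let $\sigma=\sigma_0+\sum_{l\le m}\omega^{(l)}g_l$. Here $\sigma_0$ is fixed, $m\le5^d$, and $\sup|\partial_x^jg_l|\le C_j\Delta^{-j/2}$ for all $j\ge0$. The parameter $\omega$ ranges over an open subset of the unit ball on which the conditions of (10) hold.*

*Given $X_0=x$, the vector $(X_\Delta,Y_h,\dots,Y_{ph})$ has a positive density $\mathsf p_x(\omega,\cdot)$ which is smooth in $\omega$. The score $\partial_\omega\log\mathsf p_x$ is centred. Every moment of $\partial_\omega\log\mathsf p_x$ and of $\partial_\omega^2\log\mathsf p_x$ is bounded uniformly in $x$, $\omega$ and $n$.*

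*Proof.* Put $U_t=\Delta^{-1/2}(X_{t\Delta}-x)$ for $t\le1$. Since $\Delta=1/p$, the observed vector is an affine function, free of $\omega$, of
$$F=\big(U_1,\ (p^{-1/2}U_{l/p}+\varepsilon_{lh})_{1\le l\le p}\big).$$
The diffusion coefficient of $U$ is uniformly elliptic, and it is bounded together with all its derivatives in the state and in $\omega$. The drift of $U$ has bounded derivatives of every positive order. These bounds are uniform in $x$, $\omega$ and $n$.

Let $D$ be the Malliavin derivative for the joint Gaussian family of the rescaled Wiener process and the noise. Its Hilbert space is $L^2([0,1];\mathbf R^d)\oplus\mathbf R^{dp}$. Let $D^*$ be the adjoint of $D$, and let $\gamma$ be the Malliavin matrix of $U_1$. We use two standard facts (Nualart, 2006, Sections 1.5, 2.2 and 2.3).

- Under the bounds just listed, $DU_t$, $\partial_\omega U_t$, $\gamma^{-1}$ and all their $\omega$-derivatives are uniformly bounded in every space $\mathbb D^{j,q}$.
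- $D^*$ maps $\mathbb D^{j+1,q}$ into $\mathbb D^{j,q}$, with a norm bounded in terms of $j$ and $q$ only.

The Malliavin matrix of $F$ has determinant at least $\det\gamma$, because the Schur complement of $\gamma$ in it dominates the identity. So $F$ is non-degenerate, and its density is jointly smooth in $\omega$ and its argument. The density is also an integral, over the intermediate states, of a product of transition densities and Gaussian densities. It is therefore positive, by the Gaussian bounds in the proof of Lemma 7.

For a coordinate derivative $\partial$ in $\omega$, define $\mathsf v=(\mathsf v_0,\mathsf v_1,\dots,\mathsf v_p)$ by
$$\mathsf v_0=(DU_1)^T\gamma^{-1}\partial U_1,\qquad\mathsf v_l=p^{-1/2}\big(\partial U_{l/p}-\langle DU_{l/p},\mathsf v_0\rangle\big).$$
Then $\langle DF,\mathsf v\rangle=\partial F$. Because of the factor $p^{-1/2}$, Minkowski's inequality bounds $\mathsf v$ and $\partial_\omega\mathsf v$ in every $\mathbb D^{j,q}$, uniformly in $p$.

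For a test function $\varphi$ and a smooth functional $H$, duality gives
$$\partial E[\varphi(F)H]=E\big[\varphi(F)\{\partial H+D^*(H\mathsf v)\}\big].$$
Let $\partial'$ be a second coordinate derivative, with vector field $\mathsf v'$. Taking $H=1$ and then $H=D^*\mathsf v$ yields
$$\frac{\partial\mathsf p_x}{\mathsf p_x}=E[D^*\mathsf v\,|\,F],\qquad\frac{\partial'\partial\mathsf p_x}{\mathsf p_x}=E\big[D^*(\partial'\mathsf v)+D^*\big((D^*\mathsf v)\mathsf v'\big)\,\big|\,F\big].$$
The first variable is centred, and both have uniformly bounded moments. The lemma follows. ∎

### 6.4. Derivation of the lower bound

*Proof of Theorem 2.*

**Step 1: the models.** Fix $\theta^0\in\Theta$. Choose non-zero smooth functions $\chi_l$, $l\le\max(m_1,m_2)$, with disjoint compact supports. Scale them so that $\sum_l|\alpha^{(l)}\chi_l|\le1/4$ for all $\alpha\in\bar\Theta_1$.

Choose a smooth $\phi\ge0$ with compact support in $(-1,1)^d$ whose integer translates sum to one. Put
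$$\lambda=r^s=\delta N_*^{1/2},\qquad\phi_\iota(x)=\chi_1(x)\phi(x/r-\iota).$$
Let $I$ be the finite set of $\iota\in\mathbf Z^d$ for which $\phi_\iota\not\equiv0$. Then $\sum_\iota\phi_\iota=\chi_1$. For $\xi\in[-3,3]^I$ define
$$a^\xi(x,\alpha)=\Big(1+\sum_l\alpha^{(l)}\chi_l(x)+1_{\{i=1\}}\,\lambda\sum_\iota\xi_\iota\phi_\iota(x)\Big)I_d,$$
$$b^\xi(x,\beta)=-x+\Big(\sum_l\beta^{(l)}\chi_l(x)+1_{\{i=2\}}\,\lambda\sum_\iota\xi_\iota\phi_\iota(x)\Big)(1,0,\dots,0)^T .$$
Since $\lambda=r^s$, the perturbations are bounded in $C^s$, and they tend to zero uniformly. So these models have the form (10).

Lemma 7 gives [A1]. Its lower bound on the density of $\nu$, together with the disjointness of the supports, gives [A3]. Thus, for every $\theta^\star$ near $\theta^0$, the models belong to $\mathcal M$ once the $K_q$ are large enough in terms of $q,d,s$ and $\Theta$.

Draw $\zeta$ as in Lemma 6. For $u\in[0,1]$, let $P_u$ be the mixture in which $\xi_\iota=\zeta_\iota-u$, and $\theta^\star$ is obtained from $\theta^0$ by adding $\lambda u$ to the first component of $\theta_i^0$. We have
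$$\lambda u\chi_1+\lambda\sum_\iota\xi_\iota\phi_\iota=\lambda\sum_\iota\zeta_\iota\phi_\iota .$$
Hence the law of the data given $\zeta$ does not depend on $u$. Moreover, an evaluation at $x$ can be answered by reading the at most $2^d$ coordinates $\xi_\iota$ with $|x/r-\iota|_\infty<1$.

In Steps 2 and 3 we construct a variable $Z$ to which Lemma 6 applies. It determines the data outside an event of probability $o(1)$, and it satisfies
$$\sum_\iota EB_\iota^q\le C_qN_*\qquad\text{for every integer }q\ge2. \tag{11}$$
All the estimates in these two steps are conditional on $\zeta$ and uniform in $\zeta$. Put $\sigma_0=1+\sum_l(\alpha^0)^{(l)}\chi_l$.

**Step 2: the diffusion parameter.** Let $I(x)=\{\iota\in I:|x/r-\iota|_\infty\le2\}$, which has at most $5^d$ elements. Define $X'$ with the same drift and Wiener process as $X$, but with the diffusion coefficient
$$\sigma_0+\lambda\sum_{\iota\in I(X'_{j\Delta})}\zeta_\iota\phi_\iota\qquad\text{on }[j\Delta,(j+1)\Delta].$$
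The two processes agree unless $X$ moves a distance at least $r$ within some block. By (1), this has probability at most
$$C_qk(\Delta^{1/2}/r)^q\le C_qk\Delta^{q/10}\qquad\text{for every }q,$$
which is $O(k^{-L})$ for every $L$.

Let $Z$ consist of $(X'_{j\Delta})_{j\le k}$ and $(X'_{lh}+\varepsilon_{lh})_{l\le n}$. Up to a factor free of $\zeta$, its density is a product of $k$ block densities from Lemma 8. The $j$-th factor has the parameter $\omega=(\lambda\zeta_\iota)_{\iota\in I(X'_{j\Delta})}$. Put
$$n'_\iota=\#\{0\le j<k:\iota\in I(X'_{j\Delta})\},$$
and define $n_\iota$ in the same way from $X$.

By Lemma 8, $V_\iota/\lambda$ is a sum of martingale differences over the blocks counted by $n'_\iota$. Likewise $\lambda^{-2}\sum_{\iota'}|\partial_\iota\partial_{\iota'}\log L|$ is bounded by a sum of non-negative variables over those blocks. Whether a block is counted is known at its start, and all the summands have bounded conditional moments. The Rosenthal inequalities for martingales and for non-negative adapted sums (Burkholder, 1973) give
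$$EB_\iota^q\le C_q\lambda^{2q}\big(E(n_\iota')^q+En_\iota'\big)\le2C_q\lambda^{2q}E(n_\iota')^q .$$
By the coupling, $\sum_\iota E(n_\iota')^q\le\sum_\iota En_\iota^q+1$.

Lemma 7(1) implies
$$\sup_xE_xn_\iota\le1+\sum_{j=1}^k\min\{1,Cr^d(j\Delta\wedge1)^{-d/2}\}\le C\Big(\frac{r^2}\Delta+\frac{r^d}\Delta\int_{r^2}^1t^{-d/2}dt+kr^d\Big).$$
For $d\ge3$ the middle term is at most $Cr^2/\Delta$. For $d\le2$ the integral is at most $C\log n\le T$, so that term is at most $kr^d$. By (1), both $r^2/\Delta$ and $kr^d$ are at most $r^{-2s}$. Hence $\sup_xE_xn_\iota\le C\lambda^{-2}$.

Order the $q$ time indices in $n_\iota^q$ and apply the Markov property, as in Kac's moment formula. This gives
$$En_\iota^q\le q!\,(C\lambda^{-2})^{q-1}En_\iota .$$
Since $\sum_\iota n_\iota\le5^dk$, we conclude that $\sum_\iota EB_\iota^q\le C_q\lambda^2k=C_qN_{1,n}$. This is (11).

**Step 3: the drift parameter.** Let $Z$ consist of the whole path $(X_t)_{t\le T}$ and the noise. By Girsanov's theorem $\log L$ is quadratic in $\zeta$, and
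$$V_\iota=\lambda\int_0^T\frac{\phi_\iota}{\sigma_0}(X_t)\,dw_t^{(1)},\qquad\partial_\iota\partial_{\iota'}\log L=-\lambda^2\int_0^T\frac{\phi_\iota\phi_{\iota'}}{\sigma_0^2}(X_t)\,dt.$$
Let $\ell_\iota$ be the time spent in the support of $\phi_\iota$ up to $T$. The Burkholder–Davis–Gundy inequality gives $EB_\iota^q\le C_q\lambda^{2q}E\ell_\iota^q$.

By Lemma 7(1), $\sup_xE_x\ell_\iota\le1+CTr^d\le C\lambda^{-2}$. Also $\sum_\iota\ell_\iota\le2^dT$. The same moment formula gives $\sum_\iota EB_\iota^q\le C_q\lambda^2T=C_qN_{2,n}$, which is (11).

**Step 4: budgets $N\le N_*$.** Choose an integer $q\ge2$ with $1/(2q)\le\epsilon$, and set
$$u=c_1N^{-1/2}(N_*/N)^{-1/(2q)},\qquad0<c_1\le1 .$$
Given $\check\theta_i\in\mathcal E_n(N)$, let $\psi$ indicate that the first component of $\check\theta_i-\theta_i^0$ is at least $\lambda u/2$. This test reads at most $2^dN$ coordinates of $\xi$. Lemma 6, (11) and, for $i=1$, the coupling give
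$$|E_u\psi-E_0\psi|\le C_qc_1+o(1)\le1/3$$
if $c_1$ is small and $n$ is large. The $o(1)$ term is independent of $N$ and of the estimator.

It follows that $P_0(\psi=1)\ge1/3$ or $P_u(\psi=0)\ge1/3$. Both measures are mixtures of models in $\mathcal M$. So in some model, with probability at least $1/3$, the error is at least
$$\frac{\lambda u}2=\frac{c_1}2\,\delta\,(N_*/N)^{1/2-1/(2q)}\ge c\,\delta\,(1+N_*/N)^{1/2-\epsilon}.$$

**Step 5: budgets $N>N_*$.** It suffices to prove a lower bound $c\delta$. Take $\xi=0$, so that the coefficients are fixed, and vary only the first component of $\theta_i$.

For $i=1$, Lemma 8 with $g_1=\chi_1$ bounds the Fisher information of $((X_{j\Delta})_j,(Y_{lh})_l)$ by $Ck$. For $i=2$, Girsanov's theorem bounds that of the path and the noise by $CT$. In both cases the bound is $C\delta^{-2}$.

Two parameter values at distance $c_1\delta$ therefore give laws at total variation distance at most $Cc_1\le1/3$. The testing argument of Step 4 completes the proof. ∎
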